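# HOW WEAK CAN AN ORDERING BE AND STILL HELP IN ESTIMATING A NORMAL MEAN?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent observations $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,\dots,k$, have known variances, and $\theta_1$ is to be estimated under squared error loss. It is well known that $Y_1$ can be improved when $\theta_1\le\theta_2$. We ask how far this ordering can be weakened before improvement becomes impossible. Under the restriction
$$\theta_1/\sigma_1\le A\exp\Big(\kappa\sum_{i\ge2}\theta_i^2/\sigma_i^2\Big),\qquad A>0,\ \kappa\ge0,$$
we show that for every $k\ge2$ the estimator $Y_1$ is inadmissible if and only if
$$\kappa\le\kappa^*=\max_{0\le\beta\le\pi/4}\beta\tan\beta\cos2\beta\approx0.153 .$$
An improvement that never exceeds $Y_1$ exists if and only if $\kappa\le1/8$. Between these two thresholds an upper bound on $\theta_1$ can therefore be exploited, but only by sometimes raising the estimate. We also treat the case where the ranking of the means is known to lie in a given set. There $Y_1$ is admissible exactly when the set allows $\theta_1$ to be the smallest mean and also allows it to be the largest.

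*Key words:* Admissibility; minimaxity; normal means; restricted parameter spaces; nuisance parameters; combining information; Phragmén–Lindelöf principle.

*AMS 2020 classifications:* 62F30; 62C15; 62C20; 62F10.

## 1 Introduction

An investigator interested in one population often has data from others as well. If nothing is known about how the populations are related, using those data may lower the risk at some parameter values while raising it at others. How much must be known before they can be used at no such cost?

Van Eeden and Zidek (1998) study the estimation of a normal mean $\theta_1$ from $Y_1$ and an independent normal observation $Y_2$ with mean $\theta_2\ge\theta_1$. The unrestricted maximum likelihood estimator $Y_1$, which they call the ULE, is dominated by the restricted maximum likelihood estimator (MLE) and by the Pitman estimator (PIT). When $\sigma_2\le\sigma_1$ it is also dominated by $\min(Y_1,Y_2)$ (MIN).

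We weaken their ordering in two ways. In the first, the means are ordered only after a known change of scale, so that $\theta_1\le h(\theta_2)$. The faster $h$ grows, the less this says. In the second, there are several auxiliary populations and only some rankings of the means are ruled out. For example, we may know that some population has a mean at least as large as $\theta_1$ without knowing which.

One might guess that every finite $h$ helps, since that is so when $\theta_2$ is known. The guess is wrong. Improvement stops at the growth rate $\exp(\kappa^*\theta_2^2/\sigma_2^2)$, with $\kappa^*\approx0.153$. For estimators that only move $Y_1$ downwards, as the three above do, it stops earlier, at $\exp(\theta_2^2/8\sigma_2^2)$.

Earlier results on improving a single restricted mean mostly concern linear inequalities. Cohen and Sackrowitz (1970) study the Pitman estimator, and Lee (1981) and Kelly (1989) the coordinates of the isotonic regression. Van Eeden and Zidek (2004) treat a bounded difference of means. Shinozaki and Chang (1999) show that the MLE need not improve every linear function of the means; see Freyberger and Kappenberg (2026) for recent related work. Hartigan (2004) allows general convex restrictions but estimates the whole vector. Marchand and Strawderman (2012) give general conditions under which the unrestricted estimator remains minimax. Portnoy (1975) and Berger (1976) study admissibility for one coordinate of an unrestricted location vector. Surveys are given by Marchand and Strawderman (2004) and van Eeden (2006). We know of no earlier result that locates the point at which a restriction involving unknown nuisance means ceases to be useful.

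Section 2 describes the model and the estimators. In Section 3 we examine the trade-off between bias and variance and arrive at three questions. Section 4 answers them, with proofs in the Appendix. Section 5 summarizes the answers and lists what remains open.

## 2 Estimation Under a Weak Ordering

Let $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,\dots,k$, be independent, with $k\ge2$ and the $\sigma_i>0$ known. Put $d=k-1$ and
$$X=\frac{Y_1}{\sigma_1},\qquad t=\frac{\theta_1}{\sigma_1},\qquad Z=\Big(\frac{Y_i}{\sigma_i}\Big)_{i\ge2},\qquad \eta=\Big(\frac{\theta_i}{\sigma_i}\Big)_{i\ge2}.$$
Then $X\sim\mathcal N(t,1)$ and $Z\sim\mathcal N_d(\eta,I)$. We estimate $t$, knowing that $(t,\eta)$ lies in a set $\Theta$.

An estimator is any measurable real function $\delta(X,Z)$, and estimators that agree almost everywhere are identified. Its mean squared error (MSE) is $R(\delta;t,\eta)=\mathcal E_{t,\eta}(\delta-t)^2$. Domination, admissibility and minimaxity always refer to $\Theta$. The ULE is $X$, and its MSE is 1.

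The classical estimators extend directly to $\Theta=\{t\le h(\eta)\}$ with $h$ continuously differentiable. The MLE is the first coordinate of a point of $\Theta$ nearest to $(X,Z)$. The other two are
$$\delta_{MIN}=\min(X,h(Z)),\qquad 
\delta_P=X-\frac{\int\phi(h(\eta)-X)\,e^{-|Z-\eta|^2/2}\,d\eta}{\int\Phi(h(\eta)-X)\,e^{-|Z-\eta|^2/2}\,d\eta}.$$
Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\delta_P$ is the posterior mean under the uniform prior on $\Theta$.

We call an estimator *downward* if $\delta\le X$. All three estimators are downward and differ from $X$. For the MLE this holds because the outer normal of $\Theta$ has a positive first coordinate.

Our main example is
$$\Theta(\kappa)=\{(t,\eta): t\le Ae^{\kappa|\eta|^2}\},\qquad \kappa\ge0,\tag{2.1}$$
where $A>0$ is fixed and arbitrary. To prove admissibility we need only a small part of such a set. A *$\kappa$-horn* is a set of the form
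$$\{(t,r\mathbf e): r\ge r_0,\ |t|\le\rho e^{\kappa r^2}\},\tag{2.2}$$
where $\mathbf e\in\mathbb R^d$ is a unit vector and $r_0,\rho>0$.

## 3 The Limits of the Trade-off

Write $\delta=X-g(X,Z)$ and $b(t,\eta)=\mathcal E_{t,\eta}\,g$, so that $-b$ is the bias. Since $\mathcal E_{t,\eta}(X-t)g=\partial_tb$, we have
$$R(\delta;t,\eta)=1+\mathcal E_{t,\eta}\,g^2-2\,\partial_tb(t,\eta)\tag{3.1}$$
wherever the MSE is finite. Any adjustment $g$ must therefore be paid for by an increase of $b$ with $t$.

Hodges and Lehmann (1951) observed that this payment cannot be kept up along a whole line. If $\Theta$ contains a segment $[-L,L]\times\{\eta\}$, their argument shows that an improvement has bias at most $4/L$ in absolute value on the middle half of that segment. Long segments thus force $g$ to be small.

On the other hand, a remote $\eta$ gives probability only about $e^{-|\eta|^2/2}$ to moderate values of $Z$, and so says little about $g$ there. Heuristically the two effects compete when $\log L$ is of order $|\eta|^2$. This leads to our first question.

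**Question 1:** For which $\kappa$ is the ULE admissible on $\Theta(\kappa)$?

The natural response to an upper bound is to lower the estimate, and that is all that MLE, MIN and PIT ever do.

**Question 2:** When the ULE can be improved on $\Theta(\kappa)$, can it be improved by a downward estimator?

Finally, the restriction $\theta_1\le\theta_2$ excludes one of two possible rankings. With $k$ populations any proper subset of the $k!$ rankings might be excluded, and the resulting parameter space is usually not convex.

**Question 3:** Which information about the ranking makes the ULE inadmissible, and can a simple estimator exploit it?

## 4 Weakly Ordered Normal Means

Let
$$\kappa^*=\max_{0\le\beta\le\pi/4}\beta\tan\beta\cos2\beta .\tag{4.1}$$
Numerically $\kappa^*\approx0.153$, attained near $\beta=0.555$. Taking $\beta=\pi/6$ shows that $\kappa^*>1/8$. Our first theorem answers Question 1.

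**Theorem 4.1** *For every $k\ge2$ the following hold.*

1. *If $\Theta\subset\Theta(\kappa^*)$ for some $A>0$, then some estimator has MSE strictly less than 1 at every point of $\Theta$.*
2. *If $\Theta$ contains a $\kappa$-horn with $\kappa>\kappa^*$, then the ULE is the only estimator with MSE at most 1 on $\Theta$. In particular it is admissible.*

The next theorem gives the threshold for downward estimators, and with it a negative answer to Question 2.

**Theorem 4.2** *For every $k\ge2$ the following hold.*

1. *If $\Theta\subset\Theta(1/8)$ for some $A>0$, then some downward estimator has MSE strictly less than 1 at every point of $\Theta$.*
2. *If $\Theta$ contains a $\kappa$-horn with $\kappa>1/8$, then the ULE is the only downward estimator with MSE at most 1 on $\Theta$.*

Together these results settle the family (2.1), including both critical values.

**Corollary 4.1** *On $\Theta(\kappa)$ the ULE is minimax. Moreover:*

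1. *for $0\le\kappa\le1/8$ it is dominated by a downward estimator;*
2. *for $1/8<\kappa\le\kappa^*$ it is inadmissible, but every estimator dominating it exceeds it with positive probability;*
3. *for $\kappa>\kappa^*$ it is admissible and is the only minimax estimator.*

*For $\kappa>1/8$, none of MLE, MIN and PIT is minimax.*

For two means ordered after a change of scale we obtain the following.

**Corollary 4.2** *Let $k=2$ and $\theta_1\le h(\theta_2)$, where $h:\mathbb R\to\mathbb R$ is non-decreasing. Suppose that*
$$\kappa(h)=\lim_{s\to\infty}\sigma_2^2s^{-2}\log\max(1,h(s))$$
*exists in $[0,\infty]$. Then $Y_1$ is inadmissible if $\kappa(h)<\kappa^*$ and admissible if $\kappa(h)>\kappa^*$. It is dominated by a downward estimator if $\kappa(h)<1/8$, and by none if $\kappa(h)>1/8$.*

**Remark 4.1** For $\kappa>\kappa^*$ the ULE is admissible on $\Theta(\kappa)$ without being generalized Bayes there. Indeed, suppose that a prior has a finite marginal density $p(x,z)$ and that the posterior mean $x+\partial_x\log p$ equals $x$. Then $p$ does not depend on $x$. By the uniqueness of Laplace transforms, the prior is invariant under translations of $t$. Its support then contains a line parallel to the $t$-axis, and the closed set $\Theta(\kappa)$ contains no such line.

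To answer Question 3 we return to the original scale. For a non-empty set $S$ of permutations of $\{1,\dots,k\}$ let
$$\Theta_S=\bigcup_{\pi\in S}\{\theta:\theta_{\pi(1)}\le\dots\le\theta_{\pi(k)}\}.$$
Also define
$$\delta_\alpha=Y_1+\alpha\min\Big(0,\ \max_{i\ge2}Y_i-Y_1\Big),\qquad \alpha_0=\frac{2\sigma_1^2}{\sigma_1^2+\max_{i\ge2}\sigma_i^2}.$$
This estimator gives weight $\alpha$ to the largest auxiliary observation when that observation falls below $Y_1$.

**Theorem 4.3**

1. *On $\{\theta:\theta_1\le\max_{i\ge2}\theta_i\}$, the estimator $\delta_\alpha$ dominates $Y_1$ if and only if $0<\alpha\le\alpha_0$.*
2. *On $\Theta_S$, the estimator $Y_1$ is admissible if and only if $S$ contains a permutation with $\pi(1)=1$ and a permutation with $\pi(k)=1$.*

With equal variances, for example, $\min(Y_1,\max_{i\ge2}Y_i)$ dominates $Y_1$ as soon as $\theta_1$ is known not to exceed all the other means, however many there are. For $k=2$, part 1 is elementary and we claim no novelty for it. In that case $\alpha=\alpha_0/2$ gives the MLE and $\alpha=1$ gives MIN.

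## 5 Discussion

A very weak relation between the populations is enough to make the auxiliary data useful at no cost in MSE, but a finite upper bound is not always enough. We summarize the answers.

**Question 1.** The ULE is admissible on $\Theta(\kappa)$ exactly when $\kappa>\kappa^*$. The threshold depends neither on $A$ nor on the number of populations.

**Question 2.** No. Downward estimators suffice up to $\kappa=1/8$ and fail beyond it.

**Question 3.** Information about the ranking helps exactly when it bars $\theta_1$ from one of the two extreme positions. Then $\delta_\alpha$ or its mirror image is an improvement.

The dominators in Theorems 4.1 and 4.2 are infinite series built to locate the thresholds. Their gains may be minute and we do not propose them for practical use. The size of the best possible gain remains open. So do the case of unknown variances and a criterion covering every $h$, including those for which $\kappa(h)$ does not exist. Finally, we have shown that MLE, MIN and PIT are not minimax for $\kappa>1/8$, but they may fail much earlier.

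## A Appendix

The proofs rest on three lemmas. The first two are used for admissibility and the third for constructing dominators. Throughout, $g$ and $b$ are as in Section 3. If the MSE is finite at one parameter point, then $b$ is finite and smooth everywhere, by the Cauchy–Schwarz inequality.

The first lemma is the argument of Hodges and Lehmann (1951), applied to a segment.

**Lemma A.1** *Fix $\eta$ and suppose that $R(X-g;t,\eta)\le1$ for $|t|\le L$. Then*
$$\mathcal E_{t,\eta}\,g^2\le2\,\partial_tb(t,\eta)\qquad(|t|\le L),\tag{A.1}$$
*and $|b(t,\eta)|\le4/L$ for $|t|\le L/2$. If the hypothesis holds for every $L$, then $g=0$.*

*Proof.* Inequality (A.1) follows from (3.1), and it gives $\partial_tb\ge b^2/2$. If $b(t,\eta)>0$, then $b>0$ and $\partial_t(-1/b)\ge1/2$ on $[t,L]$, so that $1/b(t,\eta)\ge(L-t)/2$. If $b(t,\eta)<0$, argue in the same way on $[-L,t]$. This proves the bound on $b$. By (A.1) we then have $\int_{-L/2}^{L/2}\mathcal E_{t,\eta}\,g^2\,dt\le16/L$, which proves the last assertion. □

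The second lemma reduces admissibility to a step-by-step improvement of the rate at which the bias decays. Let $d=1$ and consider the horn (2.2) with $\mathbf e=1$. For $m>0$, say that $P(m)$ holds if there are constants $C$, $r_1\ge r_0$ and $\rho_1\in(0,\rho]$ such that
$$|b(t,r)|\le Ce^{-mr^2/2}\quad\text{whenever } r\ge r_1,\ |t|\le\rho_1e^{\kappa r^2}.$$

**Lemma A.2** *Let $\kappa>0$, suppose that $X-g$ has MSE at most 1 on this horn, and put $m_0=\min(2\kappa,1)$.*

1. *$P(m_0)$ holds.*
2. *If $P(m)$ holds for some $m>1$, then $g=0$.*
3. *Suppose that $P(m)$ holds. For $r\ge r_1$ and either choice of sign, put $T=\rho_1e^{\kappa r^2}$ and*
$$\bar g(z)=\frac2T\int_{T/2}^T\mathcal E_{\pm t}\,g(X,z)\,dt,\qquad f(\zeta)=\int\bar g(z)\phi(z-\zeta)\,dz\quad(\zeta\in\mathbb C).$$
*Then $f$ is entire, and for all real $\eta\ge r$,*
$$|f(\eta)|\le C_1e^{-m\eta^2/2},\qquad \mathcal E_\eta\,\bar g^2(Z)\le C_1e^{-\kappa r^2-m\eta^2/2},\tag{A.2}$$
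*with $C_1$ independent of $r$ and $\eta$. If moreover $|f(r)|\le C_2e^{-m'r^2/2}$ for both signs and all $r\ge r_1$, with $C_2$ independent of $r$, then $P(m')$ holds.*

*Proof.* Part 1 follows from Lemma A.1 with $L=\rho e^{\kappa r^2}$.

Under $P(m)$, integrating (A.1) gives
$$\int_{-T}^T\mathcal E_{t,\eta}\,g^2\,dt\le4Ce^{-m\eta^2/2}\qquad(\eta\ge r\ge r_1).\tag{A.3}$$
Fix $r$ and $B>0$. The left side is at least a positive constant times $e^{-(\eta+B)^2/2}\int_{[-B,B]^2}g^2$. If $m>1$, letting $\eta\to\infty$ shows that this integral vanishes. That proves part 2.

For real $\eta$, the value $f(\eta)$ is the average of $b(\pm t,\eta)$ over $T/2\le t\le T$. This gives the first bound in (A.2). The second follows from (A.3) and Jensen's inequality, and it implies that $f$ is entire. Finally, $b(\cdot,r)$ is non-decreasing on $[-T,T]$ by (A.1). So for $|t|\le T/2$ the value $b(t,r)$ lies between the two values of $f(r)$. This gives $P(m')$, with $\rho_1/2$ in place of $\rho_1$. □

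In the constructions $d$ is arbitrary and we write $w=|\eta|^2/2$. The third lemma adds up infinitely many adjustments, each of which pays for the quadratic term of its predecessor in (3.1). This is what allows us to reach the critical values themselves.

**Lemma A.3** *Let $0<\gamma\le1/2$, $0<c<1$, $0<q_0<1$ and $C_0\ge1$. For each $q\in(0,q_0]$ put $\nu=q/100$. Suppose that for each such $q$ there is a continuous real function $K=K_q(s,z)$ on $(0,\infty)\times\mathbb R^d$, locally Lipschitz in $s$, with $|K|+|s\partial_sK|\le C(q)(s+1/s)$ and such that, for all $s$ and $\eta$,*
$$\min\{\mathcal E_\eta K(s,Z),\ \mathcal E_\eta\,s\partial_sK(s,Z)\}\ge e^{(c-1-q)w}s^\nu\big(\nu e^{\gamma\nu w}-s^\nu/\nu\big),\tag{A.4}$$
$$\mathcal E_\eta K^2(s,Z)\le C_0\,s^{4\nu-1}e^{(c-1-3q/5)w}.\tag{A.5}$$
*Then for every $A>0$ some estimator has MSE strictly less than 1 throughout $\{t\le Ae^{\gamma w}\}$. If every $K_q$ is non-negative, this estimator can be taken to be downward.*

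*Proof.* Put $\ell(x)=1+\max(x,0)$ and $\psi(x)=e^{\min(x,0)}/\ell(x)$. Define $T=T_q>1$ by $T^\nu=18(1+A)/\nu^2$, and let
$$g_q(x,z)=\nu^{-1}T^\nu e^{\min(x,0)}K_q(\ell(x)/T,z).$$
The derivative $\partial_xg_q$ equals $\nu^{-1}T^\nu\psi K$ for $x<0$ and $\nu^{-1}T^\nu\psi\,s\partial_sK$ for $x>0$, evaluated at $s=\ell(x)/T$. Hence (A.4) and (A.5) give, for $x\ne0$,
$$\mathcal E_\eta\,\partial_xg_q(x,Z)\ge e^{(c-1-q)w}\psi(x)\ell(x)^\nu\Big(e^{\gamma\nu w}-\frac{\ell(x)^\nu}{18(1+A)}\Big),$$
$$\mathcal E_\eta\,g_q^2(x,Z)\le C_0\nu^{-2}T\,\psi(x)\ell(x)^{4\nu}e^{(c-1-3q/5)w}.$$

We now average over $X$. For $0\le a\le1$ the function $\log(\psi\ell^a)$ is Lipschitz with constant 1. Also $\mathcal E_te^{|X-t|}=2e^{1/2}\Phi(1)<3$, and hence $\mathcal E_te^{-|X-t|}>1/3$. Therefore
$$\tfrac13\psi(t)\ell(t)^a\le\mathcal E_t\,\psi(X)\ell(X)^a\le3\psi(t)\ell(t)^a.$$
Suppose from now on that $t\le Ae^{\gamma w}$. Then $1\le\ell(t)^a\le(1+A)e^{\gamma aw}$. Using Stein's identity $\mathcal E(X-t)g_q=\mathcal E\,\partial_xg_q$ and the inequality $4\gamma\nu\le q/50$, we obtain
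$$\mathcal E_{t,\eta}(X-t)g_q\ge\tfrac16\psi(t)e^{(c-1-q)w},\qquad 
\mathcal E_{t,\eta}\,g_q^2\le\tfrac16M_q\,\psi(t)e^{(c-1-0.58q)w},\tag{A.6}$$
where $M_q=C_0T^{1+\nu}$. Note that $\log M_q=O(q^{-1}\log(1/q))$ as $q\to0$.

Let $q_j=(0.58)^jq_0$ for $j\ge0$, and write $g_j$ and $M_j$ for $g_{q_j}$ and $M_{q_j}$. By (A.6),
$$\mathcal E g_j^2\le M_j\,\mathcal E(X-t)g_{j+1},\qquad \mathcal Eg_j^2\le M_j,\qquad \mathcal E(X-t)g_j>0 .$$
Since $1/0.58<1.8$, we have $\log M_j=O(1.8^j)$. Put $\varepsilon_j=\exp(-N\cdot1.8^j)$, so that $\varepsilon_j^2/\varepsilon_{j+1}=\exp(-0.2N\cdot1.8^j)$. For a large enough $N$, which does not depend on $(t,\eta)$,
$$2^{j+1}\varepsilon_j^2M_j\le\varepsilon_{j+1}\le1\quad\text{for all } j\ge0 .$$
Thus $\sum_j\varepsilon_j(\mathcal Eg_j^2)^{1/2}<\infty$. The series $g=\sum_j\varepsilon_jg_j$ therefore converges almost everywhere, and in mean square at each parameter point considered. By the Cauchy–Schwarz inequality,
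$$\mathcal Eg^2\le\sum_{j\ge0}2^{j+1}\varepsilon_j^2\,\mathcal Eg_j^2\le\sum_{j\ge0}\varepsilon_{j+1}\mathcal E(X-t)g_{j+1}\le\mathcal E(X-t)g .$$
Consequently $R(X-g;t,\eta)\le1-\mathcal E(X-t)g<1$. If every $K_q\ge0$, then $g\ge0$. □

We build the functions $K$ from normal likelihood ratios, allowing the variance $y$ to be complex. For $\operatorname{Re}y>0$, with the principal power, let
$$\Lambda_y(z)=y^{-d/2}\exp\{(1-1/y)|z|^2/2\}.$$
A Gaussian integration gives
$$\mathcal E_\eta\Lambda_y(Z)=e^{(y-1)w}.\tag{A.7}$$
For real $y\in(0,1)$ the function $\Lambda_y$ is positive and bounded.

### PROOF OF THEOREM 4.1, PART 1

*The constants.* As a function of $x=2\beta$, the logarithm of $\beta\tan\beta\cos2\beta$ has derivative $1/x+1/\sin x-\tan x$. This decreases strictly from $+\infty$ to $-\infty$ on $(0,\pi/2)$. At $x=\arccos(3/7)>1$ it equals $1/x-19/\sqrt{360}<0$. So the maximizer $\beta$ in (4.1) is unique, and $c=\cos2\beta$ exceeds $3/7$. In particular,
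$$c(1+c)>3/5.\tag{A.8}$$
Put $a=c\tan\beta$ and $\gamma=2\beta a=2\kappa^*$. Then $\gamma\le2c\tan^2\beta=2c(1-c)/(1+c)\le1/2$. It suffices to verify the hypotheses of Lemma A.3 for these values of $c$ and $\gamma$.

*The function $K$.* For $0<q\le c/2$ let
$$y(p)=c-q+a\tan(2\beta p).$$
On the strip $0\le\operatorname{Re}p\le1/2$ this function is analytic and bounded. It satisfies $\operatorname{Re}y(p)\ge c-q$, with equality when $\operatorname{Re}p=0$. Define
$$K(s,z)=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\Lambda_{y(p)}(z)\,s^{2\nu-p}\,\frac{e^{(p-\nu)^2}}{p-\nu}\,dp .\tag{A.9}$$
The factor $e^{(p-\nu)^2}$ makes the integral, and its derivative in $s$, converge absolutely. The integrand takes conjugate values at conjugate points, so $K$ is real.

*Verification of (A.5).* On the path of integration write $2\beta p=\beta+iv$ and $\tilde y=y(p)+q$. Then
$$\tilde y=\frac{c\cosh v}{\cos\beta\,\cos(\beta+iv)},\qquad \operatorname{Re}\frac1{\tilde y}=\frac{\cos^2\beta}{c}.$$
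With $D=c/\cos^2\beta$ and $x=\operatorname{Re}\tilde y\ge c$, this says that $|\tilde y|^2=Dx$. Hence
$$\operatorname{Re}\frac1{y(p)}=\frac{x-q}{(D-2q)x+q^2}\ge\frac{c-q}{(c-q)^2+a^2}.$$
The inequality holds because the middle expression increases with $x$ and $Dc=c^2+a^2$.

Define $c_q$, for small $q\ge0$, by
$$\frac1{c_q}=\frac{2(c-q)}{(c-q)^2+a^2}-1 .$$
At $q=0$ we have $c_q=c$, and differentiation gives $dc_q/dq=-c(1+c)$ there. By (A.8) we can choose $q_0\le c/2$ so that $c/2\le c_q\le c-3q/5$ for all $q\le q_0$. On the path of integration we then have
$$|\Lambda_{y(p)}(z)|^2\le(c/2)^{-d}\Lambda_{c_q}(z).$$
Since $\nu\le1/100$, the pole stays away from the path. So (A.9) gives
$$K^2+(s\partial_sK)^2\le C_0\,s^{4\nu-1}\Lambda_{c_q}(z),$$
with $C_0$ independent of $q$. This proves the growth condition in Lemma A.3. By (A.7) it also proves (A.5).

*Verification of (A.4).* By Fubini's theorem and (A.7),
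$$\mathcal E_\eta K(s,Z)=\frac{e^{(c-1-q)w}}{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}e^{aw\tan(2\beta p)}s^{2\nu-p}\frac{e^{(p-\nu)^2}}{p-\nu}\,dp .$$
Move the path to $\operatorname{Re}p=0$, as the Gaussian factor permits. The residue of the integrand at $p=\nu$ is
$$s^\nu e^{aw\tan(2\beta\nu)}\ge s^\nu e^{\gamma\nu w}.$$
On the new path the tangent is purely imaginary. The remaining integral, divided by $2\pi$, therefore has modulus at most
$$\frac{s^{2\nu}}{2\pi\nu}\int_{-\infty}^\infty e^{\nu^2-v^2}dv\le\frac{s^{2\nu}}\nu .$$
For $s\partial_sK$ the integrand is multiplied by $2\nu-p$. This multiplies the residue by $\nu$. The bound on the remaining integral still holds, because $|2\nu-p|/|p-\nu|\le2\le1/\nu$ on the imaginary axis. This proves (A.4), and Lemma A.3 completes the proof. □

### PROOF OF THEOREM 4.1, PART 2

We use the Phragmén–Lindelöf principle to limit Gaussian decay, an idea that goes back to Hardy (1933). Repeated improvement of a Gaussian decay rate is used for a different problem by Escauriaza, Kenig, Ponce and Vega (2010).

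*Reduction to $d=1$.* Suppose that $X-g$ has MSE at most 1 on the horn. There the component of $Z$ orthogonal to $\mathbf e$ has a fixed distribution and is independent of $(X,\mathbf e\cdot Z)$. Let $g_1$ be the average of $g$ over that component. On the horn,
$$R(X-g)=R(X-g_1)+\mathcal E(g-g_1)^2 .$$
The result for $d=1$ gives $g_1=0$, and then this identity gives $g=0$. So we may assume $d=1$ and $\mathbf e=1$.

Let $m_0$ be as in Lemma A.2. Since $\kappa>\kappa^*$, we can fix $u_0$ with $0<u_0<\arcsin\sqrt{m_0/2}$ and
$$\varepsilon:=\kappa u_0-\kappa^*\tan u_0>0 .$$
We show that $P(m)$ implies $P(m+\varepsilon)$ whenever $m_0\le m\le1$. Finitely many such steps give $P(m)$ for some $m>1$, and then $g=0$ by Lemma A.2.

*A bound in the complex plane.* Assume $P(m)$. Write $m=2\sin^2\beta$, so that $u_0<\beta\le\pi/4$, and put $c=\cos2\beta$. Take $r\ge r_1$, and let $\bar g$ and $f$ be as in Lemma A.2. Define the subharmonic function
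$$V(\zeta)=\log\big|f(\zeta)e^{m\zeta^2/2}\big| .$$
Below, $C'$ denotes a constant independent of $r$. By (A.2),
$$V(\eta)\le C'\quad\text{for real }\eta\ge r.\tag{A.10}$$

For real $\eta$ we have $\mathcal E_\eta|\phi(Z-\zeta)/\phi(Z-\eta)|^2=e^{|\zeta-\eta|^2}$. The Cauchy–Schwarz inequality therefore gives the standard bound (Bargmann 1961)
$$|f(\zeta)|^2\le e^{|\zeta-\eta|^2}\,\mathcal E_\eta\,\bar g^2(Z).$$
Let $\zeta=\xi+i\chi$ with $\xi\ge r\cos^2\beta$, and take $\eta=\xi/\cos^2\beta\ge r$. Then (A.2) yields
$$\log|f(\zeta)|\le C'-\frac{\kappa r^2}2-\frac{\xi^2\tan^2\beta}2+\frac{\chi^2}2 .$$
Adding $\operatorname{Re}(m\zeta^2/2)=(\xi^2-\chi^2)\sin^2\beta$ gives
$$V(\zeta)\le C'-\frac{\kappa r^2}2+\frac c2\big(\xi^2\tan^2\beta+\chi^2\big).\tag{A.11}$$

*Comparison with a harmonic function.* Put $r'=r/\cos u_0$. On the strip $0\le u\le\beta$, $v\in\mathbb R$, let
$$\zeta=r'\cos(u+iv),\qquad H(u,v)=\frac c4\,r'^2\tan\beta\,\sin2u\,\cosh2v-\frac{\kappa r^2u}{2\beta}.$$
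The function $H$ is harmonic. Since $\xi=r'\cos u\cosh v\ge r\cos^2\beta$, the bound (A.11) applies on the whole strip. The two edges behave as follows.

- On $u=0$, the point $\zeta$ is real and at least $r$, while $H=0$. So $V-H\le C'$ by (A.10).
- On $u=\beta$, we have $\xi^2\tan^2\beta+\chi^2=r'^2\sin^2\beta\cosh2v$. So $V-H\le C'$ by (A.11).

Inside the strip, $V-H$ is subharmonic in $(u,v)$, and by (A.11) it is bounded above by a multiple of $e^{2|v|}$. For $\lambda>0$ subtract the harmonic function $\lambda\cos(3(u-\beta/2))\cosh3v$. Its cosine factor is bounded away from zero, because $3\beta/2<\pi/2$. The difference therefore tends to $-\infty$ as $|v|\to\infty$, and the maximum principle bounds it by $C'$. Letting $\lambda\to0$, we get $V-H\le C'$ on the whole strip.

At $(u,v)=(u_0,0)$ we have $\zeta=r$. Using (4.1) and $\beta<1$, we conclude that
$$V(r)\le C'-\frac{r^2}{2\beta}\big(\kappa u_0-\beta\tan\beta\cos2\beta\,\tan u_0\big)\le C'-\frac{\varepsilon r^2}2 .$$
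Thus $|f(r)|\le e^{C'}e^{-(m+\varepsilon)r^2/2}$ for both signs, and $P(m+\varepsilon)$ follows from Lemma A.2. □

### PROOF OF THEOREM 4.2

*Part 1.* We apply Lemma A.3 with $c=1/2$ and $\gamma=1/4$. For $0<q\le1/4$ put
$$y_0=\tfrac12-q,\qquad y_1=y_0+\frac\nu4,\qquad\lambda=\frac1{4y_0y_1},\qquad D=se^{-\lambda|z|^2/2},$$
and define
$$K(s,z)=s^\nu\Lambda_{y_1}(z)\min(1,D^{\nu-1/2})\ge0 .$$
Then $s\partial_sK=\nu K$ where $D<1$, and $s\partial_sK=(2\nu-\frac12)K$ where $D>1$. The regularity conditions of the lemma follow. In both regions,
$$\min(K,\ s\partial_sK)\ge s^\nu\Lambda_{y_1}(z)\,(\nu-D^\nu).$$
Since $1/y_0=1/y_1+\nu\lambda$, we have $D^\nu\Lambda_{y_1}=s^\nu(y_0/y_1)^{d/2}\Lambda_{y_0}\le s^\nu\Lambda_{y_0}$. Now (A.7) gives (A.4).

Next define $c_q$, for small $q\ge0$, by $1/c_q=2/y_1-1-\lambda$. Then
$$K^2\le s^{4\nu-1}\Lambda_{y_1}^2(z)\,e^{\lambda|z|^2/2}=s^{4\nu-1}y_1^{-d}c_q^{d/2}\Lambda_{c_q}(z).$$
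At $q=0$ we have $c_q=1/2$ and $dc_q/dq=-797/800<-3/5$. So (A.7) gives (A.5) for all sufficiently small $q$, with a constant independent of $q$. Lemma A.3 now supplies the downward estimator.

*Part 2.* The reduction to $d=1$ in the preceding proof preserves $g\ge0$, so we may use Lemma A.2. Put $\varepsilon=\frac12\min(m_0,\kappa-\frac18)$. It suffices to show that $P(m)$ implies $P(m+\varepsilon^2)$ for $m_0\le m\le1$.

We have $\bar g\ge0$. Split the integral $f(r)=\int\bar g(z)\phi(z-r)\,dz$ at $z_0=(1-m+\varepsilon)r$.

For $z>z_0$ and $\eta=(1+\varepsilon)r$,
$$\phi(z-r)\le e^{(\varepsilon m-\varepsilon^2/2)r^2}\phi(z-\eta).$$
Because $\bar g\ge0$, the first bound in (A.2) shows that this range contributes at most
$$e^{(\varepsilon m-\varepsilon^2/2)r^2}f(\eta)\le C_1e^{-(m+\varepsilon^2)r^2/2}.$$

When $Z$ has mean $r$, the event $Z\le z_0$ has probability at most $e^{-(m-\varepsilon)^2r^2/2}$. By the Cauchy–Schwarz inequality and the second bound in (A.2), that range contributes at most
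$$C_1^{1/2}\exp\Big\{-\frac{r^2}2\Big(\kappa+\frac m2+\frac{(m-\varepsilon)^2}2\Big)\Big\}.$$
Since $m(1-m)/2\le1/8$,
$$\kappa+\frac m2+\frac{(m-\varepsilon)^2}2\ \ge\ m+\kappa-\frac{m(1-m)}2-\varepsilon\ \ge\ m+\varepsilon\ \ge\ m+\varepsilon^2 .$$
Hence $0\le f(r)\le C_2e^{-(m+\varepsilon^2)r^2/2}$ for both signs, which gives $P(m+\varepsilon^2)$. □

### PROOF OF COROLLARIES 4.1 AND 4.2

For fixed $\eta$, the set $\Theta(\kappa)$ contains a half-line of values of $t$, on which $Z$ is ancillary and independent of $X$. The minimax MSE for a $\mathcal N(t,1)$ mean restricted to a half-line is 1 (Katz 1961; see also Marchand and Strawderman 2012, Example A). So the ULE is minimax, and an estimator is minimax exactly when its MSE is at most 1.

The sets $\Theta(\kappa)$ increase with $\kappa$, and $\Theta(\kappa)$ contains a $\kappa$-horn. Statements 1–3 of Corollary 4.1 therefore follow from Theorems 4.1 and 4.2. Its last statement follows from Theorem 4.2, because MLE, MIN and PIT are downward and differ from $X$.

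For Corollary 4.2, the standardized restriction is $t\le h(\sigma_2\eta)/\sigma_1$. If $\kappa>\kappa(h)$, this set lies in $\Theta(\kappa)$ for some $A$, because $h$ is non-decreasing. If $0<\kappa<\kappa(h)$, it contains a $\kappa$-horn. Now apply the two theorems. □

### PROOF OF THEOREM 4.3

*Part 1.* Let $U=Y_1-\max_{i\ge2}Y_i$. By Stein's identity,
$$\mathcal E_\theta(\delta_\alpha-\theta_1)^2-\sigma_1^2=\alpha\,P_\theta(U>0)\big\{\alpha\,\mathcal E_\theta(U^2\mid U>0)-2\sigma_1^2\big\}.\tag{A.12}$$
Choose $j\ge2$ with $\theta_j\ge\theta_1$. We have
$$P_\theta(U>u)=\int\frac1{\sigma_1}\phi\Big(\frac{y+u-\theta_1}{\sigma_1}\Big)\prod_{i\ge2}\Phi\Big(\frac{y-\theta_i}{\sigma_i}\Big)dy .$$
The hazard rate of $U$ at $u$ is therefore $(\mu_u+u-\theta_1)/\sigma_1^2$, where $\mu_u$ is the mean of $y$ under the density proportional to the integrand.

The product of the factors with $i\ne j$ is non-decreasing in $y$. By Chebyshev's covariance inequality, deleting those factors cannot increase $\mu_u$. So the hazard rate of $U$ is at least that of $Y_1-Y_j$. Normal hazard rates are strictly increasing, so the latter is at least the hazard rate of $\mathcal N(0,\sigma_1^2+\sigma_j^2)$, and strictly larger if $\theta_j>\theta_1$.

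Given $U>0$, the variable $U$ is thus stochastically no larger than the corresponding half-normal variable. It follows that
$$\mathcal E_\theta(U^2\mid U>0)\le\sigma_1^2+\sigma_j^2,$$
with strict inequality if $\theta_j>\theta_1$. For $0<\alpha\le\alpha_0$, the difference (A.12) is therefore non-positive, and it is negative whenever $\theta_1<\max_{i\ge2}\theta_i$.

Conversely, let $j\ge2$ maximize $\sigma_j$, put $\theta_j=\theta_1$, and let any remaining means tend to $-\infty$. Then (A.12) tends to $\frac\alpha2\{\alpha(\sigma_1^2+\sigma_j^2)-2\sigma_1^2\}$. This is positive for $\alpha<0$ and for $\alpha>\alpha_0$, while $\delta_0=Y_1$.

*Part 2.* If $S$ contains permutations of both kinds, then $\Theta_S$ contains the whole line $\{(\theta_1,0,\dots,0):\theta_1\in\mathbb R\}$. By Lemma A.1, $Y_1$ is admissible.

If no $\pi\in S$ has $\pi(k)=1$, then $\theta_1\le\max_{i\ge2}\theta_i$ on $\Theta_S$. The inequality is strict at the points of $\Theta_S$ with distinct coordinates, so $\delta_{\alpha_0}$ dominates $Y_1$ by the proof of part 1. If no $\pi\in S$ has $\pi(1)=1$, apply the same argument to $-Y_1,\dots,-Y_k$. □
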